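\documentclass[12pt]{article}
\usepackage{algorithmic,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\alg}[1]{\textnormal{\textsf{#1}}}

\begin{document}
\title{Worst-Case Erasure Quantization Using Codes On Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martinian and Yedidia showed that duals of low density parity check codes quantize a random binary source with erasure fraction $e$ at rates near $1-e$. We ask whether a code on a sparse graph can do this for \emph{every} such source. Linear codes cannot, but we show that nonlinear codes can. If each output depends on a fixed set of at most $d$ message bits, then for fixed rational $0<e<1$, large $d$ and long blocks, the least possible rate is
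\[
(1-e)\Bigl(1+\frac{\ln\frac1{1-e}+o(1)}{d}\Bigr).
\]
A polynomial time encoder attains this rate, and a linear time iterative encoder attains excess rate $O(1/d)$. With the rate-distortion function as the leading factor, the formula extends to covering a fixed type class over any finite alphabet, provided the rate is positive and some optimal test channel uses every reconstruction letter. Here $e$ is the fraction of symbols that never incur distortion. When there are none, the excess rate is exponentially small in $d$. The codes are obtained by the probabilistic method.
\end{abstract}

\section{Introduction}

Binary erasure quantization (BEQ) is the simplest lossy compression problem for codes on graphs. The source consists of zeros, ones and erasures, and a codeword must match the unerased positions. Martinian and Yedidia \cite{MY} showed that the dual of a good low density parity check (LDPC) code, with an iterative encoder, does this at a rate close to the unerased fraction. Their guarantee is for a random source. Yet the Shannon limit needs no randomness in the source: an unstructured codebook of essentially the same rate matches every sequence with the given number of erasures \cite{KT}. We ask whether a sparse graph can give this stronger guarantee, and what it costs.

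It is useful to compare the known costs. Suppose that each output may read $d$ message bits. For a random BEQ source, linear codes have excess rate $2^{-\Omega(d)}$ by a theorem of Calkin \cite{Calkin}. Exponential decay is also the optimal behavior for the closely related randomized retrieval problem \cite{DP,Hu}. Local decoding of other random sources is studied in \cite{Makhdoumi,MCW}. For the worst case, Chen, Cheraghchi and Shagrithaya \cite{CCS} construct constant-size families of linear codes of nearly optimal rate such that each erasure pattern of a given size is corrected by some member. The duals of such a family together form a worst-case quantizer. We know of no earlier work that determines how the worst-case rate depends on $d$.

We find that the excess rate has order $1/d$, and we determine the constant. With half the positions erased, for example, the best rate is $1/2+(\ln 2+o(1))/(2d)$, whereas linear codes need rate $1-o(1)$. The slow decay is caused by the erasure symbol itself. For a finite source with no such symbol, and with an optimal test channel that uses every reconstruction letter, the worst-case excess rate is $2^{-\Omega(d)}$.

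Section~\ref{sec:model} sets up the problem. Section~\ref{sec:codes} gives the lower bound, the codes that meet it, and an iterative encoder whose excess rate has the optimal order. Section~\ref{sec:remarks} lists what remains open. The proofs are in Appendix~\ref{app}.

\section{Quantization Model}
\label{sec:model}

Fix finite source and reconstruction alphabets $\cZ$ and $\cY$, and a distortion measure $\rho:\cZ\times\cY\to[0,\infty)$ normalized so that $\min_y\rho(s,y)=0$ for all $s$. Fix also a distortion level $D\ge0$ and a distribution $P$ on $\cZ$ with positive rational entries. We consider only block lengths $n$ for which every $nP(s)$ is an integer. A sequence has \emph{type} $P$ if each $s$ occurs exactly $nP(s)$ times. We write $\log$ for the base two logarithm and measure information in bits.

A decoder $g:\{0,1\}^k\to\cY^n$ has \emph{degree} $d$ if each output $g_j$ is a function of a fixed set of at most $d$ message bits. The functions are arbitrary. Joining each output to the bits it reads gives a bipartite graph, and $N(T)$ denotes the set of outputs joined to a set $T$ of message bits. Let $k_d(n)$ be the least $k$ for which some decoder of degree $d$ satisfies
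\[
\min_{w\in\{0,1\}^k}\ \sum_{j=1}^n\rho(z_j,g_j(w))\le nD
\qquad\text{for every $z$ of type $P$.}
\]

A \emph{test channel} $W$ assigns a distribution $W_s$ on $\cY$ to each $s$, with expected distortion at most $D$ under $P$. Its output distribution is $Q=\sum_sP(s)W_s$. With no limit on the degree, the optimal asymptotic rate is the rate-distortion function
\begin{equation}
\label{eq:rd}
R=\min_W I(P,W).
\end{equation}
We assume $R>0$. Implied constants may depend on $P,\rho,D$ and on a test channel under discussion, but not on $n$ or $d$.

\subsection{Erasures}

Call $s$ an \emph{erasure} if $\rho(s,y)=0$ for all $y$. Let $e$ be the total probability of the erasures, and put $q=1-e$.

In the BEQ problem $\cZ=\{0,1,*\}$, $\cY=\{0,1\}$, the symbol $*$ is an erasure, and $0<e<1$. Changing a zero or a one costs one unit, and $R=q$ at $D=0$. We call a binary decoder \emph{$e$-complete} if every $z\in\{0,1,*\}^n$ with at least $en$ erasures agrees with some codeword in all its unerased positions. It suffices to check sequences with exactly $en$ erasures.

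\section{Codes For Worst-Case Quantization}
\label{sec:codes}

The difficulty in the worst case is that the erasures may be placed with knowledge of the code. They can exploit either its algebra or its graph. We describe both obstacles, and then show that the first can be removed while the second determines the optimal rate.

\subsection{Linear Codes Are Bad Worst-Case Quantizers}

By the duality in \cite[Theorem~2]{MY}, a linear code is $e$-complete exactly when its dual corrects every set of $qn$ erasures. The dual must therefore have minimum distance greater than $qn$. By the Plotkin bound its rate is at most $\max(0,1-2q)+o(1)$, so the quantizer has rate at least $\min(1,2q)-o(1)$. This standard argument rules out dual LDPC codes of any density.

\subsection{Erasures Waste Message Bits}

If all the outputs that read a message bit are erased, that bit is useless. One can always waste a fraction of about $1-q^{1/d}$ of the message in this way. The argument is the cell sampling method of Siegel \cite{Siegel}.

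\begin{theorem}
\label{th:converse}
For all $n$ and $d\ge1$,
\[
k_d(n)\ge q^{-1/d}\bigl(nR-|\cZ|\log(n+1)-d-1\bigr).
\]
An $e$-complete decoder of degree $d$ has $k\ge q^{-1/d}(qn-d-1)$.
\end{theorem}

Since $q^{-1/d}\ge1+\ln(1/q)/d$, erasures force an excess rate of order $1/d$. The bound ignores both the functions at the outputs and the small size of the message alphabet. Our main result is that it nevertheless gives the right constant.

\subsection{Switches And Patches}

We use two nonlinear devices. A \emph{switch} is a short part of the message that many outputs read, and that tells them which functions to apply to their other inputs. A switch of $\sigma$ bits gives the encoder a choice among $2^\sigma$ codes on the same graph, and adds only $\sigma$ to the degree. Replacing a random code by a short list of codes is Ahlswede's elimination technique \cite{Ahlswede}.

A \emph{patch} repairs the few positions that the selected code gets wrong. The following is a version of the expander scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV}. Expanders are also used for local decoding in \cite{MCW}.

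\begin{lemma}
\label{lem:patch}
Let $1/n\le\theta\le1$. There is a map from $\lceil1000\sqrt\theta\,n\rceil$ bits to $n$ bits, each output the majority of nine inputs, whose image contains every vector of weight at most $\theta n$. A preimage of such a vector can be found in time $O(n)$.
\end{lemma}

With these devices, it suffices to find one graph on which random output functions nearly succeed for each fixed source. The graph itself must be good for all sources at once.

\subsection{Optimal Quantization}

Call $s$ \emph{idle} for the test channel $W$ if $W_s=Q$. Let $q_W$ be the total probability of the symbols that are not idle.

\begin{theorem}
\label{th:main}
Let $W$ be a test channel with $I=I(P,W)$. For all sufficiently large $d$ and all $n\ge2^d$,
\[
\frac{k_d(n)}n\le I\Bigl(1+\frac{\ln(1/q_W)}d\Bigr)+O\Bigl(\frac{\sqrt{\ln d}}{d^{3/2}}\Bigr).
\]
If no symbol is idle, then $k_d(n)/n\le I+2^{-\Omega(d)}$ in the same range.
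\end{theorem}

For each placement of the idle symbols, the proof sets aside a collection of poorly connected message bits. This collection is barely larger than the one wasted in Theorem~\ref{th:converse}. Every small set of the remaining bits has many neighbors that are not idle, and this allows those bits to be used with negligible loss. The two theorems meet under a condition on the test channel.

\begin{corollary}
\label{cor:main}
Suppose the minimum in \eqref{eq:rd} is attained by a test channel with $Q(y)>0$ for every $y\in\cY$. For all sufficiently large $d$ and all $n\ge2^d$,
\[
\frac{k_d(n)}n=R\Bigl(1+\frac1d\ln\frac1{1-e}\Bigr)+O\Bigl(\frac{\sqrt{\ln d}}{d^{3/2}}\Bigr).
\]
If $e=0$, then $k_d(n)/n\le R+2^{-\Omega(d)}$ in the same range.
\end{corollary}

By symmetry, the hypothesis holds for the BEQ source with equally many zeros and ones at every $0\le D<q/2$. It also holds for lossless coding, where $Q=P$. Thus all sequences of type $P$ can be stored at rate $H(P)+\varepsilon$ so that each symbol is read from $O(\log(1/\varepsilon))$ fixed positions. For comparison, the lossless scheme of \cite{MCW} for a random source reads $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits. Viola \cite{Viola} proved that storing all binary words of weight $n/3$ with $d$ probes per symbol, even adaptive ones, needs $\log\binom n{n/3}+n2^{-O(d)}-\log n$ bits. For large $d\le\log n$, Corollary~\ref{cor:main} gives redundancy of the same exponential form.

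The encoder behind Theorem~\ref{th:main} is an exhaustive search. For the BEQ problem the switch can instead select among linear codes, and Gaussian elimination does the encoding. Running times below assume that the encoder is given a description of the code.

\begin{theorem}
\label{th:poly}
Fix a rational $0<e<1$. For all sufficiently large $d$ and all $n\ge2^d$, there is an $e$-complete decoder of degree $d$ and rate at most
\[
q+\frac{q\ln(1/q)}d+O\Bigl(\frac{\sqrt{\ln d}}{d^{3/2}}\Bigr)
\]
with a deterministic encoder that runs in time polynomial in $n$.
\end{theorem}

\subsection{Iterative Quantization}

Recall the algorithm \alg{ERASURE-QUANTIZE} of \cite{MY}. While some message bit is attached to exactly one remaining unerased output, it reserves that bit for that output and removes the output. Setting the reserved bits in reverse order then matches every removed output. The algorithm fails if some outputs remain.

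To make it work on every source, we start with a spectral expander in which each output has $\ell$ neighbors. We color the outputs so that nearby outputs have different colors. The number of colors does not depend on $n$. Each color $c$ has switch bits $s_{c,1},\dots,s_{c,\ell}$. If output $j$ has color $c(j)$ and neighbors $u(j,1),\dots,u(j,\ell)$, its value is
\begin{equation}
\label{eq:gate}
\pi_j\oplus\bigoplus_{i=1}^{\ell}s_{c(j),i}\,w_{u(j,i)},
\end{equation}
where $\pi$ is the output of a patch with $\theta=\ell^{-4}$. The degree is $2\ell+9$. Each setting of the switches selects a subgraph, and hence a dual LDPC code. The encoder in Table~\ref{tab:alg} draws settings from a distribution specified in the appendix, adapted from Shokrollahi's right-regular erasure codes \cite{Shokrollahi}.

\begin{table}[htb]
\caption{An iterative encoder for the decoder \eqref{eq:gate}.\label{tab:alg}}
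\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}\small
\alg{SWITCHED-QUANTIZE}$(z)$
\begin{algorithmic}[1]
\REPEAT
\STATE Draw the switch bits, independently for each color
\STATE Run the reservation loop of \alg{ERASURE-QUANTIZE} on the selected subgraph
\UNTIL{at most $\theta n$ unerased outputs remain}
\STATE Set the unreserved bits to zero, and set the reserved bits in reverse order
\STATE Set the patch to flip the outputs that still disagree with $z$
\STATE \textbf{return} the switch bits, the bits $w$, and the inputs of the patch
\end{algorithmic}
\end{minipage}}
\end{center}
\end{table}

\begin{theorem}
\label{th:iter}
Fix a rational $0<e<1$. For all sufficiently large $d$, and all $n$ sufficiently large in terms of $d$ and $e$, there is an $e$-complete decoder of degree $d$ and rate $q+O(1/d)$ with the following property. On every source with at least $en$ erasures, \alg{SWITCHED-QUANTIZE} finds a matching codeword after at most two passes in expectation, in expected time $O(nd)$. For fixed $d$ there is also a deterministic encoder that runs in time linear in $n$.
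\end{theorem}

Since the erasures are arbitrary, density evolution \cite{Luby} must keep a separate probability for every edge. The proof bounds this nonlinear recursion by a linear one. The spectrum of the graph makes the linear recursion a contraction for all erasure patterns simultaneously.

\section{Concluding Remarks}
\label{sec:remarks}

Sparse graphs can quantize every erasure source near the Shannon limit, and to first order the only cost is the message bits that the erasures disconnect. Our iterative encoder has the optimal order of excess rate, but we have not shown that a linear time encoder can attain the optimal constant. The graphs are not explicit. For general sources, our two bounds need not meet when an optimal test channel has idle symbols that are not erasures. Finally, the lower bound counts all the bits on which an output depends, so it does not give a $1/d$ penalty for decoders that choose their $d$ probes adaptively.

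\appendix
\section{Proofs}
\label{app}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Put $m=qn$ and $\kappa=\lceil q^{1/d}k\rceil+d$. We claim that some set $V$ of at most $\kappa$ message bits determines a set $S$ of $m$ outputs. This is trivial if $\kappa\ge k$. Otherwise a random $\kappa$-set contains all the inputs of a given output with probability at least $((\kappa-d)/k)^d\ge q$, and the claim follows by averaging. An $e$-complete decoder produces all $2^m$ patterns on $S$, so $\kappa\ge m$. This proves the second assertion.

For the first, fix an arrangement of the erasures outside $S$. Let $Z$ be a uniformly random arrangement of the other symbols on $S$, and let $Y$ be the restriction to $S$ of a best codeword. Then $Y$ takes at most $2^{\kappa}$ values. Let $J$ be uniform on $S$ and independent of $Z$. The standard bound on the size of a type class gives $H(Z)\ge mH(Z_J)-|\cZ|\log(n+1)$. Also $H(Z\mid Y)\le\sum_{j\in S}H(Z_j\mid Y_j)\le mH(Z_J\mid Y_J)$. Hence
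\[
\kappa\ge I(Z;Y)\ge mI(Z_J;Y_J)-|\cZ|\log(n+1).
\]
Extend the channel from $Z_J$ to $Y_J$ by assigning the law of $Y_J$ to each erasure. The result has expected distortion at most $D$ and mutual information $qI(Z_J;Y_J)$. Thus $mI(Z_J;Y_J)\ge nR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Let each output choose nine distinct inputs at random from $k'=\lceil1000\sqrt\theta\,n\rceil$. Write $\Gamma(U)$ for the set of inputs chosen by a set $U$ of outputs. Suppose $|U|=p\le2\theta n$. Each of the $9p$ choices repeats an earlier one with conditional probability at most $9p/k'$. If $|\Gamma(U)|\le27p/4$, at least $2p$ choices are repeats. The probability that this happens for some nonempty $U$ is at most
\[
\sum_{1\le p\le2\theta n}\Bigl(\frac{3n}p\Bigr)^p2^{9p}\Bigl(\frac{9p}{k'}\Bigr)^{2p}\le\sum_{p\ge1}4^{-p}<1.
\]
Fix a graph with $|\Gamma(U)|>27|U|/4$ whenever $0<|U|\le2\theta n$.

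Let $F$ be the support of the desired vector, which we may assume is nonempty. Let $F'$ consist of the other outputs with at least five inputs in $\Gamma(F)$. Then $|F'|<|F|$, since otherwise $F$ and $|F|$ members of $F'$ would form a set of size $2|F|$ with at most $13|F|$ inputs.

For every nonempty $U\subseteq F\cup F'$, at least $2|\Gamma(U)|-9|U|>9|U|/2$ inputs are joined to exactly one member of $U$. Some member therefore has five inputs shared with no other member. Starting from $U=F\cup F'$, repeatedly reserve five such inputs and remove their output. The reserved sets are disjoint. Set the inputs reserved by members of $F$ to one, and all other inputs to zero. Members of $F$ see at least five ones, members of $F'$ see at least five zeros, and all other outputs see at most four ones. With counters and a queue, each of the $9n$ edges is handled a bounded number of times.
\end{proof}

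The next lemma supplies the graph for Theorems~\ref{th:main} and~\ref{th:poly}.

\begin{lemma}
\label{lem:graph}
Fix $I>0$, $0<q\le1$, $\chi\ge1$ and $0<b<1$. There are constants $A,C>0$ and $0<c<1/4$ with the following property. Put
\[
(K,\delta)=
\begin{cases}
\bigl(\sqrt d,\ \ln(1/q)/d+C\sqrt{\ln d}/d^{3/2}\bigr)&\text{if }q<1,\\
(d,\ 0)&\text{if }q=1,
\end{cases}
\qquad \eta=2^{-cK}.
\]
Let $d$ be sufficiently large, $n\ge2^d$ and $In\le k\le2In$. Call a set $T$ of message bits \emph{small} if $|T|\le Ak/d$, and \emph{large} otherwise. Then some graph with $k$ message bits and $n$ outputs, each of degree at most $d$, satisfies both of the following.
\begin{enumerate}
\item[(a)] $\sum_{T\text{ large}}\chi^{\,n-|N(T)|}\le2^{k+\eta n}$.
\item[(b)] For every set $S$ of $qn$ outputs there is a set $T_0$ of at most $\delta k$ message bits with
\[
\sum_{T\text{ small},\ T\cap T_0=\emptyset}b^{\,|(S\cap N(T))\setminus N(T_0)|}\le2^{\eta n}.
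\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A\ge1+\ln(1/q)$ with $\chi\exp(-A)\le I/8$. Let each output pick $d$ message bits independently and uniformly, ignoring repetitions. If $|T|=tk$, then $n-|N(T)|$ is binomial with parameters $n$ and $(1-t)^d$. We show that each of (a) and (b) holds with probability at least $3/4$. Note that $\eta\ge2^{-d/4}$ and $\eta n\ge2^{3d/4}$. Let $h$ be the binary entropy function.

For (a), we have $\E\chi^{n-|N(T)|}\le\exp(n\chi(1-t)^d)$. The large sets with $t<1/4$ contribute at most $2^{h(1/4)k}\exp(k/8)\le2^k$ to the expected sum. The sets with $t\ge1/4$ contribute at most $2^k\exp(n\chi(3/4)^d)$. By Markov's inequality, with probability at least $3/4$ the sum is at most $2^{k+3}\exp(n\chi(3/4)^d)\le2^{k+\eta n}$.

For (b) with $q=1$, take $T_0=\emptyset$. If $T$ is small, then $1-(1-t)^d\ge td/(1+A)$. It follows that
\[
\E b^{|N(T)|}\le\exp(-c_1d|T|),\qquad c_1=\frac{1-b}{2I(1+A)}.
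\]
The expected sum is at most $(1+\exp(-c_1d))^k$. Markov's inequality gives (b) if $c$ is small enough.

Now let $q<1$. There are at most $2^{kh(2A/d)}\le\exp(C_1n\ln d/d)$ sets of size at most $2Ak/d$, for a constant $C_1$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all of them satisfy
\begin{equation}
\label{eq:avoid}
1-\frac{|N(T)|}n\le\exp\Bigl(-\frac{d|T|}k\Bigr)+\sqrt{\frac{C_1\ln d}d}.
\end{equation}
Assume this, and fix $S$. Let $T_0$ maximize $K|T|-|S\cap N(T)|$ among sets of size at most $2Ak/d$. Comparison with the empty set gives $|S\cap N(T_0)|\le K|T_0|\le4AIn/\sqrt d$. Hence $n-|N(T_0)|\ge qn-4AIn/\sqrt d$, and \eqref{eq:avoid} gives
\[
\exp(-d|T_0|/k)\ge q-O\bigl(\sqrt{\ln d/d}\,\bigr).
\]
Thus $|T_0|\le\delta k\le Ak/d$ for a suitable $C$ and large $d$. If $T$ is small and disjoint from $T_0$, then $T\cup T_0$ was a candidate in the maximization. Therefore $|(S\cap N(T))\setminus N(T_0)|\ge K|T|$. The sum in (b) is at most $(1+b^K)^k$, which is at most $2^{\eta n}$ if $c$ is small enough.
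\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $Q(y)>0$ put $L(s,y)=W_s(y)/Q(y)$. Since $P$ is positive, each $W_s$ is supported on such letters. Apply Lemma~\ref{lem:graph} with $I$, with $q_W$ in place of $q$, and with
\[
\chi=\max_{s,y}L(s,y),\qquad
b=\max_{s\text{ not idle}}\sum_y\sqrt{W_s(y)Q(y)}<1,\qquad
k=\Bigl\lceil\frac{nI}{1-\delta}\Bigr\rceil.
\]
Give each output $j$ a truth table $f_j$ on its inputs, with all entries drawn independently from $Q$. Let $\mu$ be the law of $f=(f_1,\dots,f_n)$. Fix $z$ of type $P$, let $S$ be the set of positions whose symbols are not idle, and take $T_0$ from (b). Then $|T_0|\le\delta k\le k-nI$.

\emph{Step 1: planting a codeword.} We begin as in the usual relative entropy proof of soft covering. Draw a uniform message $w$ and independent letters $Y_j\sim W_{z_j}$, and overwrite the entry $f_j(w)$ by $Y_j$ for each $j$. The law $\nu$ of the resulting tables has density
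\[
\Phi(f)=2^{-k}\sum_{w'}\prod_jL(z_j,f_j(w'))
\]
with respect to $\mu$. We claim that
\begin{equation}
\label{eq:kl}
\KL(\nu\|\mu)=\E_\nu\log\Phi\le4\eta n.
\end{equation}

Put $L_j=L(z_j,Y_j)>0$, and condition on $w$ and $Y$. Suppose $w'$ differs from $w$ exactly on $T$. The factors in the product for $w'$ are independent. They equal $L_j$ for $j\notin N(T)$ and have mean one for $j\in N(T)$. By (a),
\[
\E[\Phi\mid w,Y]\le2^{\eta n}+2^{-k}\Bigl(\prod_jL_j\Bigr)\Sigma_1,
\qquad
\Sigma_1=\sum_{T\text{ small}}\ \prod_{j\in N(T)}L_j^{-1}.
\]
Jensen's inequality and the bound $|T_0|\le k-nI$ now give
\begin{equation}
\label{eq:split}
\E_\nu\log\Phi\le1+\eta n+\E\Bigl|\sum_j\log L_j-nI\Bigr|+\E\log\bigl(1+2^{-|T_0|}\Sigma_1\bigr).
\end{equation}
The variables $\log L_j$ are independent and bounded, and their means sum to $nI$. So the first expectation on the right is $O(\sqrt n)$.

For the second, average first over the $Y_j$ with $j\in N(T_0)$. We have $\E L_j^{-1}\le1$. Moreover $N(T)\setminus N(T_0)$ depends only on $T\setminus T_0$, and each value of $T\setminus T_0$ comes from at most $2^{|T_0|}$ sets $T$. Hence the conditional mean of $2^{-|T_0|}\Sigma_1$ is at most
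\[
\Sigma_2=\sum_{T\text{ small},\ T\cap T_0=\emptyset}\ \prod_{j\in N(T)\setminus N(T_0)}L_j^{-1}.
\]
The empty set shows that $\Sigma_2\ge1$. By Jensen's inequality, the last term of \eqref{eq:split} is at most $1+\E\log\Sigma_2$. Now $\E L_j^{-1/2}\le b$ for $j\in S$, and $L_j=1$ for $j\notin S$. Since the square root is subadditive, (b) gives
\[
\E\log\Sigma_2\le2\log\E\sqrt{\Sigma_2}\le2\eta n.
\]
Thus \eqref{eq:split} is at most $3\eta n+O(\sqrt n)$. As $\eta\sqrt n\ge2^{d/4}$, this proves \eqref{eq:kl}.

\emph{Step 2: removing the planted codeword.} Let $\Delta(f)=\min_w\sum_j\rho(z_j,f_j(w))$, so that $\E_\nu\Delta\le nD$. Changing one table changes $\Delta$ by at most $\rho_+=\max\rho$. The bounded differences inequality \cite{McDiarmid} gives
\[
\E_\mu\exp\bigl(\lambda(\Delta-\E_\mu\Delta)\bigr)\le\exp(\lambda^2n\rho_+^2/8)
\qquad\text{for all real }\lambda.
\]
By the variational formula for relative entropy and \eqref{eq:kl},
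\[
\lambda(\E_\mu\Delta-\E_\nu\Delta)\le4\eta n\ln2+\lambda^2n\rho_+^2/8.
\]
Taking $\lambda=4\sqrt\eta/\rho_+$ shows that $\E_\mu\Delta\le nD+2\rho_+n\sqrt\eta$. The tail form of the same inequality then gives
\begin{equation}
\label{eq:tail}
\mu\bigl(\Delta>nD+3\rho_+n\sqrt\eta\bigr)\le\exp(-2\eta n).
\end{equation}

\emph{Step 3: switching and patching.} Let $\sigma=\lceil\log(|\cZ|/\eta)\rceil$, and draw $2^\sigma$ independent copies of $f$ from $\mu$. By \eqref{eq:tail}, the probability that some $z$ of type $P$ is bad for every copy is at most $|\cZ|^n\exp(-2|\cZ|n)<1$. Fix copies for which no such $z$ exists, and let a switch of $\sigma$ bits select one.

Let $\rho_-$ be the least positive value of $\rho$, and put $\theta n=\lceil3\rho_+n\sqrt\eta/\rho_-\rceil$. Replacing at most $\theta n$ outputs by letters of zero distortion brings the total distortion down to at most $nD$. To allow these replacements, add one patch from Lemma~\ref{lem:patch} for each $y\in\cY$. An output takes the value $y$ if the patch for $y$ is the only one equal to one there, and otherwise follows its table.

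The message length is $k+\sigma+O(\eta^{1/4}n)$, and the degree is $d+\sigma+9|\cY|=d+O(K)$. For a target degree $d_*$, use $d=d_*-O(\sqrt{d_*})$ if $q_W<1$. Then $1/d=1/d_*+O(d_*^{-3/2})$ and $\eta=2^{-\Omega(\sqrt{d_*})}$, which gives the first bound. If $q_W=1$, take $d$ to be a constant fraction of $d_*$. Then $\delta=0$ and $\eta=2^{-\Omega(d_*)}$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $W$ be optimal with $Q$ positive. By Theorems~\ref{th:converse} and~\ref{th:main}, it suffices to show that its idle symbols are exactly the erasures. For every channel $W'$,
\begin{equation}
\label{eq:golden}
I(P,W')\le\sum_sP(s)\KL(W'_s\|Q),
\end{equation}
with equality at $W'=W$. If an erasure $s$ were not idle, replacing $W_s$ by $Q$ would preserve the distortion and lower the right side. This contradicts optimality.

Suppose instead that $s$ is idle but not an erasure. Then $\sum_yQ(y)\rho(s,y)>0$. Obtain $W'_s$ by mixing $Q$, with weight $1-\varepsilon$, and the point mass at a letter of zero distortion for $s$, with weight $\varepsilon$. This lowers the distortion by a positive multiple of $\varepsilon$. For $s'\ne s$ put $W'_{s'}=(1-a\varepsilon)W_{s'}+a\varepsilon Q$. If the constant $a>0$ is small enough, the total distortion does not increase. Since $Q$ is positive, $\KL(W'_s\|Q)=O(\varepsilon^2)$. By convexity, the right side of \eqref{eq:golden} is at most $(1-a\varepsilon)R+O(\varepsilon^2)$. This is less than $R$ for small $\varepsilon$, again a contradiction.
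\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Put $m=qn$. Apply Lemma~\ref{lem:graph} with $I=q$, $\chi=2$, $b=1/2$ and $k=\lceil m/(1-\delta)\rceil$. Let $G$ be a binary $k\times n$ matrix with independent uniform entries on the edges of the graph and zeros elsewhere. For a set $S$ of $m$ outputs, let $G_S$ consist of the corresponding columns. Counting solutions of $wG_S=0$ by their support $T$ gives
\[
\E\,2^{k-\rank G_S}=\sum_T2^{-|S\cap N(T)|}.
\]
Since $|S\cap N(T)|\ge m-(n-|N(T)|)$, the large sets contribute at most $2^{k-m+\eta n}$ by (a). The small sets contribute at most $2^{|T_0|+\eta n}\le2^{k-m+\eta n}$ by (b). Markov's inequality gives
\[
\Pr[\rank G_S<m-3\eta n]\le2^{1-2\eta n}\le2^{-\eta n}.
\]
Draw $2^\sigma$ independent matrices, where $\sigma=\lceil\log(2/\eta)\rceil$. By a union bound over $S$, they can be chosen so that for every $S$ one of them has $\rank G_S\ge m-3\eta n$.

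The decoder outputs $wG\oplus\pi$, where a switch selects $G$ and $\pi$ is a patch with $\theta=3\eta$. Given $z$ with unerased set $S$, the encoder examines the $2^\sigma\le n$ matrices to find one of such rank. It chooses a maximal independent set of columns of $G_S$ and solves for a $w$ that matches $z$ on them. It then patches the at most $3\eta n$ mismatches. The degree is $d+\sigma+9$, and the rate is computed as in Step~3 above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iter}]
Put $\ell=\lfloor(d-9)/2\rfloor$, and let $r$ be the largest integer for which
\[
\gamma=\frac{r(q\ell+9)}{(\ell-1)(\ell-3)}<1.
\]
Then $r=\ell/q-O(1)$, so $r\ge\ell$ for large $d$ and $\ell/r=q+O(1/d)$. By adding fewer than $r$ outputs that are always erased, we may assume that $r$ divides $n$. Let $S$ be the set of unerased outputs, so $|S|\le qn$.

\emph{The graph.} Take a uniformly random simple bipartite graph with $n$ outputs of degree $\ell$ and $n\ell/r$ message bits of degree $r$. Let $M$ be its biadjacency matrix, with columns indexed by outputs. The largest singular value is $\sqrt{\ell r}$, with constant singular vectors. Brito, Dumitriu and Harris \cite{BDH} proved that for fixed degrees, with probability tending to one, the second largest is at most $\sqrt{\ell-1}+\sqrt{r-1}+o(1)$. We need only the bound $3\sqrt r$. For $x$ supported on $S$ it gives
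\begin{equation}
\label{eq:spectral}
\|Mx\|_2^2\le\frac{\ell r}n\Bigl(\sum_jx_j\Bigr)^2+9r\|x\|_2^2\le r(q\ell+9)\|x\|_2^2.
\end{equation}
We also use the standard fact that the expected number of cycles of any fixed length is bounded. Hence for fixed $t$, with probability tending to one, the ball of radius $2t$ is a tree for all but $o(n)$ outputs. Fix a graph with both properties, for the value of $t$ chosen below. Color the outputs greedily so that any two within distance $4t$ have different colors.

\emph{The switches.} Put $\alpha=1/(\ell-3)$ and expand $1-(1-y)^\alpha=\sum_{i\ge1}a_iy^i$. Then $0<a_i\le\alpha/i$ and $\sum_ia_i=1$. Integration gives $\sum_ia_i/(i+1)=1/(\ell-2)$, while $\sum_{i\ge\ell}a_i/(i+1)\le\alpha/\ell$. Therefore
\[
\sum_{i=1}^{\ell-1}\frac{\ell a_i}{i+1}\ge\frac\ell{\ell-2}-\frac1{\ell-3}\ge1.
\]
Let $p_1,\dots,p_{\ell-1}$ be the probabilities proportional to these summands. For each color, draw $i$ with probability $p_i$ and turn on a uniformly random set of $i+1$ switch bits.

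Let $B_j$ be the resulting set of active neighbors of output $j$. For each neighbor $u$ of $j$ we have $\Pr[u\in B_j,\ |B_j|=i+1]\le a_i$. In particular $\beta=\Pr[u\in B_j]<1$. Assign numbers $y_v\in[0,1]$ with mean $\bar y$ to the other $\ell-1$ neighbors. Maclaurin's inequality, followed by the inequality of arithmetic and geometric means, gives
\begin{equation}
\label{eq:gf}
\E\Bigl[\mathbf 1_{\{u\in B_j\}}\prod_{v\in B_j\setminus\{u\}}y_v\Bigr]
\le\sum_ia_i\bar y^{\,i}=1-(1-\bar y)^\alpha
\le1-\prod_{v\ne u}(1-y_v)^{\alpha/(\ell-1)}.
\end{equation}

\emph{Density evolution.} For $j\in S$ and a neighbor $u$, let $X_0(j,u)$ be the event $u\in B_j$. For $\tau\ge1$, let $X_\tau(j,u)$ be the event that $u\in B_j$ and that each $v\in B_j\setminus\{u\}$ has a neighbor $j'\in S\setminus\{j\}$ for which $X_{\tau-1}(j',v)$ holds. Let $U$ be the set of outputs that remain when the reservation loop stops. No message bit is actively joined to exactly one member of $U$. By induction, $X_\tau(j,u)$ holds for all $\tau$ whenever $j\in U$ and $u\in B_j$.

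Define $x_0(j,u)=\beta$, and define $x_\tau(j,u)$ to be the left side of \eqref{eq:gf} with
\[
1-y_v=\prod_{j'\in(S\cap N(\{v\}))\setminus\{j\}}\bigl(1-x_{\tau-1}(j',v)\bigr).
\]
The outputs within distance $2t$ of $j$ have distinct colors, so their sets $B_{j'}$ are independent. If this ball is a tree, it follows that $\Pr[X_t(j,u)]=x_t(j,u)$. Each $B_j$ is nonempty, so
\begin{equation}
\label{eq:left}
\E|U|\le\sum_{j\in S}\sum_ux_t(j,u)+o(n),
\end{equation}
where the error term does not depend on $S$.

For $j\in S$ put $\xi_\tau(j)=\max_u\bigl(-\ln(1-x_\tau(j,u))\bigr)$. This is finite because $x_\tau\le\beta$. Taking logarithms in \eqref{eq:gf} and adding nonnegative terms gives, entry by entry,
\[
0\le\xi_\tau\le\frac\alpha{\ell-1}M_S^{\mathsf T}M_S\,\xi_{\tau-1}.
\]
By \eqref{eq:spectral}, $\|\xi_\tau\|_2\le\gamma\|\xi_{\tau-1}\|_2$. The double sum in \eqref{eq:left} is therefore at most
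\[
\ell\sqrt n\,\|\xi_t\|_2\le\ell n\gamma^t\ln\frac1{1-\beta}.
\]
Choose $t$, depending only on $d$ and $e$, to make this at most $\theta n/4$, where $\theta=\ell^{-4}$. For large $n$ we get $\E|U|\le\theta n/2$ for every $S$.

\emph{The encoder.} By Markov's inequality, each pass ends with $|U|\le\theta n$ with probability at least $1/2$. A reserved bit affects no output removed after its own, so setting the reserved bits in reverse order matches $z$ on $S\setminus U$. The patch corrects the mismatches in $U$. Each pass and the final assignment take time $O(n\ell)$.

The number of switch bits does not depend on $n$, and the patch has $O(n/\ell^2)$ inputs. So the rate is $q+O(1/d)$ for large $n$. Finally, some switch setting succeeds on each source, and trying all settings gives the deterministic encoder.
\end{proof}

\end{document}
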